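# A Short Proof of the Asymptotic Optimality of Fixed Bid Prices

Claude

*Autonomous unpublished manuscript*

Talluri and van Ryzin (1998) proved that a vector of bid prices, computed once from a convex program, earns a fraction $1-O(\theta^{-1/2})$ of the optimal expected revenue when the capacities and horizon of a network are scaled by $\theta$. Their model has integer seat counts, independent periods, and bounded, continuously distributed fares. We give a shorter, self-contained proof under the same assumptions. It rests on a single random affine function of the prices. At any fixed nonnegative price vector, the mean of this function is at least the optimal expected revenue. At a certain random price vector, the function equals the revenue of the bid-price policy. The expected loss is therefore at most a sum of covariances. The proof needs no Kuhn-Tucker system, no coupled overbooking model, and no bound on expected excess demand. It also covers unbounded fares with finite means, provided the convex program attains its minimum.

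(*Bid Prices*; *Network Revenue Management*; *Asymptotic Optimality*; *Duality*; *Covariance*)

## Introduction and Overview

A fixed bid-price policy assigns each leg of a network one price for the whole booking horizon. It grants a request when the seats are available and the fare is higher than their total price. Theorem 1 of Talluri and van Ryzin (1998) states that suitable prices make this policy asymptotically optimal, with relative loss $O(\theta^{-1/2})$ at scale $\theta$. The theorem assumes independent periods and bounded, continuously distributed fares. It allows any network, group requests, and demand that changes over time.

The difficulty is that the policy must turn away some fares it would like to accept. The usual treatment bounds the lost revenue by a multiple of the excess demand on each leg. It then extracts two facts from the Kuhn-Tucker conditions. One controls the expected excess, and the other matches the remaining terms with an upper bound.

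In this paper we treat lost revenue as a price. Once sales have closed, we divide the revenue lost on each leg by the excess demand on that leg. The policy's revenue is exactly the value of a Lagrangian at these *realized prices*. If the realized prices are replaced by their means, the expected Lagrangian becomes an upper bound on the optimal revenue. Since the Lagrangian is affine in the prices, the replacement changes its expectation only by a covariance, which the Cauchy-Schwarz inequality bounds by $O(\sqrt\theta)$.

### Related Literature

Bid-price control goes back to Simpson (1989) and Williamson (1992). Gallego and van Ryzin (1994, 1997) obtained square-root loss bounds for pricing problems by comparison with a deterministic relaxation. Talluri and van Ryzin (1998) developed the corresponding analysis for bid prices, using a moment inequality of Gallego (1992). The model, the policy and the theorem considered here are theirs. Their argument is also the simplest earlier proof of this theorem that we know, and we compare it with ours in §2.4.

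Later analyses mostly concern other policies. Cooper (2002) studies fixed allocations. Li, Rusmevichientong and Topaloglu (2024) analyze randomized acceptance by scaling down the acceptance probabilities and applying concentration inequalities. Jasin and Kumar (2012) and Jiang, Ma and Zhang (2022) obtain smaller losses, under different hypotheses, by re-solving a relaxation as sales proceed. See Balseiro, Besbes and Pizarro (2024) for a survey.

Several ideas below have precedents. Inequality (3) is ordinary weak duality, as in Everett (1963), and a sample-path form of it appears in §4.1 of Talluri and van Ryzin (1998). The count (4) is the combinatorial fact behind their coupling. Balseiro, Lu and Mirrokni (2023) also choose a price vector after the fact, according to which resource ran out, as a comparator for an algorithm that updates its prices. The step we have not found in earlier work is to test the optimality of the fixed prices against the *mean* of the realized prices, so that only a covariance remains.

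### Organization of the Paper

Section 1 describes the model and the policy. Section 2 gives the proof and compares it with the original. Section 3 removes the bound on fares and presents two examples, and §4 concludes.

## 1. Formulation

Superscripts index components and subscripts index periods, which we number in order of arrival. Juxtaposed vectors form an inner product. We write $z^+=\max\{z,0\}$, and $\operatorname{sd}$ denotes standard deviation.

A network has $m$ legs and $n$ itineraries. The vector $x$ lists the leg capacities, and the vector $A^j$ lists the seats that itinerary $j$ needs on each leg. Both have nonnegative integer entries. Entries of $A^j$ above one represent groups.

There are $k$ periods. Demand in period $t$ is a nonnegative random vector $R_t$ with at most one positive component. A positive $R_t^j$ is a request for itinerary $j$ at that fare. The assumptions are those of Talluri and van Ryzin (1998):

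- **(A1)** The vectors $R_1,\ldots,R_k$ are independent.
- **(A2)** No $R_t^j$ has an atom in $(0,\infty)$.
- **(A3)** There is a constant $C$ such that $R_t^j\le C$ almost surely, for all $t$ and $j$.

Let $r_t$ be the fare offered in period $t$ and $a_t$ the vector of seats requested, with $r_t=0$ and $a_t=0$ if nobody arrives. A policy accepts or refuses each request on arrival and may not exceed any capacity. The optimal expected revenue is $J_k(x)$.

The bid prices come from the convex program

$$
v=\min_{\mu\ge0}\Big\{\mu x+\sum_{t=1}^kE(r_t-\mu a_t)^+\Big\}. \tag{1}
$$

Since $(r_t-\mu a_t)^+=\sum_j(R_t^j-\mu A^j)^+$ for $\mu\ge0$, this is program (9) of Talluri and van Ryzin. The minimum is attained, because the objective is continuous and does not increase when a component of $\mu$ above $C$ is lowered to $C$. Fix any minimizer $\mu^*$, and call a request *eligible* if $r_t>\mu^*a_t$.

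DEFINITION 1. *The fixed-bid-price heuristic accepts a request exactly when it is eligible and enough seats remain. Its expected revenue is $J_k^H(x)$.*

For a positive integer $\theta$, the *problem at scale $\theta$* has capacity $\theta x$ and replaces each period by $\theta$ consecutive independent copies. This multiplies the objective in (1) by $\theta$, so $\mu^*$ remains a minimizer and the minimum is $\theta v$.

## 2. An Asymptotic Analysis of Fixed Bid Prices

Fix $\theta$ and put $b=\theta x$. In this section $r_t$ and $a_t$ refer to the $\theta k$ periods of the scaled problem. Let $W$ be the sum of the fares of all eligible requests, accepted or not, and let $N$ be the sum of their seat vectors. The proof concerns the random affine function

$$
\ell(\mu)=W+\mu(b-N). \tag{2}
$$

Eligibility is always determined by $\mu^*$, so $W$ and $N$ do not vary with the argument $\mu$.

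### 2.1. Fixed Prices Give Upper Bounds

LEMMA 1. *For every deterministic $\mu\ge0$, we have $J_{\theta k}(\theta x)\le\theta v\le E\ell(\mu)$.*

PROOF. Let $L(\mu)=\mu b+\sum_t(r_t-\mu a_t)^+$. Then $\mu^*$ minimizes $EL$ over $\mu\ge0$, and $EL(\mu^*)=\theta v$. Any set $S$ of requests that fits within $b$ satisfies

$$
\sum_{t\in S}r_t\le\mu^*b+\sum_{t\in S}(r_t-\mu^*a_t)\le L(\mu^*). \tag{3}
$$

Taking expectations gives the first inequality.

By (A2), almost surely no request has $r_t=\mu^*a_t$. On such a path, a small change of prices moves no request across its threshold, so $L=\ell$ near $\mu^*$. Hence, almost surely,

$$
\frac{L(\mu^*+\epsilon(\mu-\mu^*))-L(\mu^*)}{\epsilon}\longrightarrow\ell(\mu)-L(\mu^*)\qquad\text{as }\epsilon\downarrow0.
$$

For $0<\epsilon\le1$, the quotient has nonnegative mean because $\mu^*$ is a minimizer. It is uniformly bounded because $L$ is Lipschitz with a nonrandom constant. Bounded convergence gives the second inequality. □

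### 2.2. Realized Prices Give the Heuristic's Revenue

LEMMA 2. *There is a random vector $\nu\in[0,C]^m$ such that the heuristic earns exactly $\ell(\nu)$, almost surely.*

PROOF. Charge each refused eligible request to the lowest-numbered leg that lacks room for it. Let $B^i$ be the number of requests charged to leg $i$. If $B^i=0$, set $\nu^i=0$.

Suppose $B^i\ge1$. The first request charged to leg $i$, together with the requests accepted before it, asks for at least $b^i+1$ seats on that leg. Each of the other $B^i-1$ asks for at least one more. All these requests are eligible, so

$$
N^i-b^i\ge B^i. \tag{4}
$$

Let $\nu^i$ be the total fare charged to leg $i$, divided by $N^i-b^i$. By (4) and (A3), $0\le\nu^i\le C$.

In both cases the total fare charged to leg $i$ is $\nu^i(N^i-b^i)$. The heuristic therefore earns $W-\nu(N-b)=\ell(\nu)$. □

### 2.3. Asymptotic Optimality

Let $s$ be the value of $\sum_i\operatorname{sd}(N^i)$ at scale $1$. It is finite because $N$ is bounded.

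THEOREM 1 (Talluri and van Ryzin 1998). *Under* (A1)–(A3)*, for every minimizer $\mu^*$ of* (1) *and every positive integer $\theta$,*

$$
\theta v-\frac{Cs}{2}\sqrt\theta\;\le\;J^H_{\theta k}(\theta x)\;\le\;J_{\theta k}(\theta x)\;\le\;\theta v. \tag{5}
$$

*Consequently, whenever $J_{\theta k}(\theta x)>0$,*

$$
\frac{J^H_{\theta k}(\theta x)}{J_{\theta k}(\theta x)}\ge1-\frac{Cs}{2v}\,\theta^{-1/2}. \tag{6}
$$

PROOF. By Lemma 2, then (2), then Lemma 1 with $\mu=E\nu$,

$$
J^H_{\theta k}(\theta x)=E\ell(\nu)=E\ell(E\nu)-\sum_{i=1}^m\operatorname{Cov}(\nu^i,N^i)\ge\theta v-\sum_{i=1}^m\operatorname{Cov}(\nu^i,N^i). \tag{7}
$$

Since $|\nu^i-C/2|\le C/2$, we have $\operatorname{sd}(\nu^i)\le C/2$. Since variances add over independent periods, $\sum_i\operatorname{sd}(N^i)=s\sqrt\theta$. The Cauchy-Schwarz inequality now gives the first inequality in (5). The second holds because the heuristic is feasible, and the third is in Lemma 1. Finally, the ratio in (6) is at least $J^H_{\theta k}(\theta x)/(\theta v)$. □

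If $v>0$, then (5) shows that the ratio is defined for all large $\theta$ and tends to one. If $v=0$, every policy earns zero and the heuristic is optimal.

### 2.4. Comparison with the Original Proof

Theorem 1 has the hypotheses and the rate of the original. Its constant is no larger than the one at the end of the original proof, where variances are added itinerary by itinerary. Indeed, requests in the same period exclude one another, so the covariances omitted there are nonpositive. Table 1 lists the steps of the two arguments.

**Table 1 Steps of the Two Proofs**

| Task | Talluri and van Ryzin (1998) | This paper |
|---|---|---|
| Bound the optimum | Relax the control problem and solve it period by period | The sample-path inequality (3) |
| Use the optimality of $\mu^*$ | Derive mean feasibility and complementary slackness from a Kuhn-Tucker system | One directional derivative, toward $E\nu$ |
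| Account for refusals | Couple with a second system that oversells at a penalty | The count (4) in the actual system |
| Bound the fluctuations | Apply Gallego's inequality to $E(N^i-b^i)^+$, then use mean feasibility | Cauchy-Schwarz |

The main saving comes from (7). One can shorten the original proof by replacing Gallego's inequality with $E(N^i-EN^i)^+\le\operatorname{sd}(N^i)/2$. That version must still establish $EN\le b$ in order to center the excess demand. It must also establish $\mu^*(b-EN)=0$ in order to identify $EW$ with $\theta v$. These two facts together are equivalent to the second inequality of Lemma 1, but our proof never has to extract them. It uses that inequality once, as it stands, and makes no distinction between binding and slack legs.

## 3. The Role of the Assumptions

### 3.1. Unbounded Fares

The covariance in (7) depends on the realized prices only through their conditional means given the pattern of eligible requests. This makes the bound on fares unnecessary.

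PROPOSITION 1. *Assume* (A1) *and* (A2)*. Suppose that every $R_t^j$ has a finite mean and that $\mu^*$ attains the minimum in* (1)*. Let $K$ be the largest value of $E[R_t^j\mid R_t^j>\mu^*A^j]$ over the pairs $(t,j)$ in the unscaled problem for which the conditioning event has positive probability, with $K=0$ if there are none. Then* (5) *and* (6) *hold with $K$ in place of $C$.*

PROOF. Lemma 1 and the identity in Lemma 2 hold with the same proofs. Since $0\le\nu^i\le W$, the vector $\nu$ is integrable. Since $N$ is bounded, (7) remains valid.

Let $\mathcal G$ be the $\sigma$-field recording which periods have an eligible request, and for which itinerary. It determines $N$, every decision of the heuristic, and which requests are charged to each leg. By (A1), the fare of each eligible request has conditional mean at most $K$ given $\mathcal G$. Hence (4) shows that $\bar\nu^i=E[\nu^i\mid\mathcal G]$ lies in $[0,K]$. Therefore

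$$
\operatorname{Cov}(\nu^i,N^i)=\operatorname{Cov}(\bar\nu^i,N^i)\le\frac K2\operatorname{sd}(N^i),
$$

and the proof ends as before. □

A minimizer exists whenever every leg has positive capacity, because the objective in (1) is continuous and at least $\mu x$.

### 3.2. Two Examples

Both examples have one leg, single-seat requests, and $x=1$.

The first shows that (A2) cannot simply be dropped. Let $k=2$, and let each period bring a request with fare exactly $1$. The objective in (1) is $\mu+2(1-\mu)^+$, whose only minimizer is $\mu^*=1$. No request is eligible, so the heuristic earns nothing, while the optimal revenue at scale $\theta$ is $\theta$.

The second shows that the exponent in (6) cannot be improved under (A1)–(A3). Let $k=3$. Each of the first two periods brings a request with probability $1/2$, at a fare uniform on $[3,4]$. The last period always brings a request, at a fare uniform on $[1,2]$. The objective in (1) is at least $7/2$, with equality on $[2,3]$, so we may take $\mu^*=5/2$. Only the high fares are then eligible, and at scale $\theta$ their number $N$ is binomial with parameters $2\theta$ and $1/2$.

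A first-come, first-served policy makes the same high-fare sales as the heuristic. It also sells the remaining $(\theta-N)^+$ seats for at least $1$ each. Thus

$$
J_{\theta k}(\theta x)-J^H_{\theta k}(\theta x)\ge E(\theta-N)^+\ge\sqrt\theta\,P\big(N\le\theta-\sqrt\theta\big).
$$

The probability has a positive limit by the central limit theorem. Since $J_{\theta k}(\theta x)\le7\theta/2$, the relative loss is at least a positive multiple of $\theta^{-1/2}$ for all large $\theta$.

## 4. Conclusions

In the model of §1, the expected loss of the fixed-bid-price heuristic is at most the sum, over legs, of the covariance between eligible demand and realized price. Each assumption has a clear role in this bound. Continuity rules out ties, so that every fixed nonnegative price vector gives an upper bound. Bounded fares keep the realized prices bounded, and finite means suffice after conditioning when (1) has a minimizer. Independence makes the standard deviation of demand grow like $\sqrt\theta$, which gives the rate in the theorem.
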